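# Active Classification with Nearly Linearly Many Queries under Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider labeling an arbitrary pool of examples in $\mathbb R^d$ whose hidden labels come from a halfspace corrupted by Massart noise of rate at most $\eta$. Kontonis, Ma and Tzamos introduced threshold statistical queries for this task. They reached error $\eta+\epsilon$ in polynomial time with $\tilde O(d^3\log^3(1/\epsilon))$ such queries.

We give a polynomial-time algorithm that reaches the same error with $\tilde O(d\log^{3/2}(1/\epsilon))$ queries, with no margin or distributional assumption. Even without noise, $\Omega(d\log(1/\epsilon))$ binary queries are necessary, so the dependence on the dimension is optimal up to polylogarithmic factors. The main tool is a data structure that maintains a well-spread rescaling of the pool, together with its label statistics, while examples are removed. Removing a $\rho$ fraction of the pool costs an amortized number of queries nearly proportional to $\rho d$.

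## 1 Introduction

Unlabeled data is usually plentiful, while every interaction with a labeler has a price. A pool-based active learner sees $n$ unlabeled examples and tries to predict their labels after asking a few adaptively chosen questions. If it may ask only for individual labels, then even halfspaces in the plane require $\Omega(1/\epsilon)$ questions for error $\epsilon$ [5].

**Enriched Queries and Noise.** Questions about whole regions remove this obstacle when the labels are clean [14], but they lose most of their power under random label noise [1]. Kontonis, Ma and Tzamos [15] therefore let the learner compare a sum over the labeled pool with a threshold. Their main theorem learns Massart halfspaces with $\tilde O(d^3\log^3(1/\epsilon))$ such queries. To our knowledge, this is the best previous bound that is polylogarithmic in $1/\epsilon$.

Their bound has three factors of $d$. A separating hyperplane has $d$ coordinates, a cutting-plane method needs about $d$ hyperplanes, and one run of that method labels about a $1/d$ fraction of the pool. A counting argument forces only one such factor.

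*Can an efficient learner tolerate Massart noise with a number of queries that is nearly linear in $d$ and polylogarithmic in $1/\epsilon$?*

### 1.1 Learning Model and Our Contribution

We use the model of [15]. The learner knows the pool $x_1,\dots,x_n\in\mathbb Q^d$. The labels $y_1,\dots,y_n\in\{\pm1\}$ are hidden.

**Definition 1.1 (Threshold Statistical Query).** A TSQ consists of functions $\phi_i:\{\pm1\}\to\mathbb R$, one for each example, and a number $\theta$. The answer says whether $\sum_i\phi_i(y_i)\ge\theta$.

**Definition 1.2 (Massart Noise).** Fix an unknown halfspace $h^*$, possibly affine, and unknown rates $\eta_i\le\eta$, where $\eta<1/2$ is known. Independently for each $i$, the label $y_i$ is $-h^*(x_i)$ with probability $\eta_i$ and is $h^*(x_i)$ otherwise. The labels are drawn once, before any query. The error of a labeling $\hat f\in\{\pm1\}^n$ is $\operatorname{err}(\hat f)=\frac1n|\{i:\hat f_i\ne y_i\}|$.

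Our main result answers the question affirmatively.

**Theorem 1.3.** *Let $\epsilon,\delta\in(0,1/10]$. There are a universal constant $C$, a quantity*

$$Q=O\Big(d\,\log(1/\epsilon)\,\sqrt{\min\{d,\log(1/\epsilon)\}}\;\log^7\!\big(d\log(1/\epsilon)\big)\Big),$$

*and a randomized algorithm with the following guarantee. On every pool of size $n\ge Cd\epsilon^{-6}(Q+\log(1/\delta))$ labeled as in Definition 1.2, it makes $O(Q\log(1/\delta))$ TSQs and runs in time polynomial in the input length. With probability at least $1-\delta$ over the noise and its coins, it outputs $\hat f$ with $\operatorname{err}(\hat f)\le\eta+\epsilon$.*

In particular, $\tilde O(d\log^{3/2}(1/\epsilon))$ queries suffice, where $\tilde O$ hides $\log(1/\delta)$ and powers of $\log d$ and $\log\log(1/\epsilon)$. As in [15], the pool must be polynomially large and the output is a labeling. The number of queries does not depend on $n$, the margin or the bit length of the examples. The running time does depend on the bit length. Our queries are also less simple to describe than those of [15], because their coefficients are computed from the whole pool.

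For comparison, we record an instance of the standard packing bound [16].

**Proposition 1.4.** *Let $d\ge2$ and $\epsilon\le1/256$. There are arbitrarily large pools on which reaching error $\epsilon$ with probability $1/2$ requires $\Omega(d\log(1/\epsilon))$ binary queries of any kind, even when $\eta=0$.*

Thus Theorem 1.3 is nearly optimal in each of $d$ and $\epsilon$ when the other is fixed. Jointly, a gap of $\sqrt{\min\{d,\log(1/\epsilon)\}}$ remains, apart from the hidden factors.

### 1.2 Related Works

**Active Learning with Enriched Queries.** Nearly linear bounds were known for clean labels. Hopkins, Kane, Lovett and Mahajan [10] label $n$ points with $\tilde O(d\log n)$ membership queries. Their principle of paying $\tilde O(k)$ queries for a $k/d$ fraction of the points also guides our algorithm. It is observed in [14] that $O(d\log^2n)$ mistake-based queries on arbitrary subsets suffice. Both results use noiseless answers.

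**Learning Halfspaces with Massart Noise.** Efficient passive learners with error $\eta+\epsilon$ appear in [6, 3, 8]. Statistical query lower bounds indicate that efficient passive learners cannot in general beat $\eta$ [19]. From [6] we take the LeakyReLU loss and the strategy of repeatedly labeling and removing a region. Rescaling the examples to make that region large is the role of the Forster transform in [8, 15]. Noise-tolerant boosting is studied in [13, 7]. We need a version suited to our weak learner and prove it directly. It mixes the solutions for two nearby Lagrange multipliers, a device from [12].

**Reweighting and Sketching.** Our rescaling step is the "whack-a-mole" procedure of Cohen et al. [4], for which we prove a bound on the cost of repair after deletions. We schedule repairs by the logarithmic method [2], with graded thresholds as in list labeling [11] and batched expander pruning [18]. Leverage scores under deletions are also studied in [20], through a determinant potential that depends on the conditioning of the data. Our recovery step is a compressed-sensing argument based on Gordon's escape theorem [9], in the form given in [17].

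## 2 Learning Halfspaces under Massart Noise

This section describes the algorithm behind Theorem 1.3. Complete proofs are in Appendix A. Section 2.1 gives a weak learner that obtains *constant* correlation with a reweighted and shifted label vector, using a number of queries nearly linear in $d$. Section 2.2 reaches error $\eta+\epsilon$ with $O(\log(1/\epsilon)\log\log(1/\epsilon))$ calls to it.

Write $\beta=1-2\eta$, so that $h^*(x_i)\,\mathbb E y_i\ge\beta$. After a preprocessing step that uses no queries (Appendix A.1), we may assume that:

- some $w^*$ satisfies $h^*(x_i)(w^*\cdot x_i)>0$ for all $i$;
- every $d$ examples are linearly independent.

### 2.1 A Weak Learner with Constant Advantage

**Definition 2.1 (Weak Instance).** A weak instance consists of a set $I\subseteq[n]$, a positive probability vector $\omega$ on $I$, a number $M\ge3$, and known maps $u_i:\{\pm1\}\to[-M,M]$. We write $u$ for the hidden vector $(u_i(y_i))_{i\in I}$. The instance is *valid* if $h^*(x_i)\,\mathbb E\,u_i(y_i)\ge1$ for all $i\in I$, where the expectation is over the noise with the maps held fixed.

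For vectors indexed by $I$, the inner product $\langle f,g\rangle=\sum_i\omega_if_ig_i$ and the norms $\|\cdot\|_p$ refer to $\omega$. The ordinary Euclidean norm is $|\cdot|$. One TSQ compares $\langle\phi,u\rangle$ with any threshold.

For a *scaling* $a\in[0,1]^I$, define

$$W(a)=\{(a_i\,w\cdot x_i)_{i\in I}:w\in\mathbb R^d\},\qquad \Sigma(a)=\sum_i\omega_ia_i^2x_ix_i^\top,\qquad \tau_i(a)=a_i^2x_i^\top\Sigma(a)^{-1}x_i .$$

We call $\tau_i(a)$ the *leverage* of $i$. The scaling is *flat* if $\Sigma(a)$ is invertible and all leverages are at most $8d$. It is *misleading* if $\langle u,v\rangle<\frac34\|v\|_1$ for every nonzero $v\in W(a)$. In a valid instance with small weights, a fixed flat scaling is very unlikely to be misleading, because of the vector corresponding to $w^*$.

**Theorem 2.2.** *Let $\ell\ge\log_2(16d)$ be an integer and let $\Lambda=\min\{d,\ln M\}$. Suppose $\omega_{\max}:=\max_i\omega_i\le1/(C\ell d^2M^2)$ for a large universal constant $C$. For every fixed label vector, Algorithm 1 makes $O(d\ell^6\sqrt\Lambda)$ TSQs, runs in polynomial time, and outputs $f\in[-1,1]^I$. It executes Step 2 at most $8d$ times, always on a flat scaling. Except with probability $40d\ell2^{-\ell}$ over its coins, either $\langle f,u\rangle\ge1/8$ or one of those scalings is misleading.*

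Suppose we know the functional $v\mapsto\langle u,v\rangle$ on $W(a)$ for a flat $a$ that is not misleading. A linear program then labels a set of mass $\Omega(1/d)$, which we remove. Removal can destroy flatness, and estimating the functional afresh after each removal would cost about $d^2$ queries in total. We instead restore flatness by changing the scaling on a small set, and estimate only the resulting change in the functional.

For $0\le j\le\ell$, let $\alpha_j=(6+2j/\ell)d$. Call $a$ *$j$-flat* if

- its zero coordinates have mass less than $1/2$;
- $\tau_i(a)\le\alpha_j$ for every $i$;
- $\tau_i(a)\ge5d$ whenever $0<a_i<1$.

The two lemmas below use the assumptions of Theorem 2.2.

**Lemma 2.3 (Repair).** *A positive $0$-flat scaling can be computed in polynomial time.*

*Moreover, let $a$ be $j$-flat with $j<\ell$. Let $R\subseteq\operatorname{supp}a$ satisfy $\omega(R)\ge1/(16d)$ and $\omega(\operatorname{supp}a\setminus R)>1/2$. In polynomial time we can compute a $(j+1)$-flat scaling $a'\le a$ with support $\operatorname{supp}a\setminus R$, and a set $E$, such that*

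$$R\subseteq E\subseteq\operatorname{supp}a,\qquad a'=a\text{ outside }E,\qquad 2\omega(R)\le\omega(E)\le9\ell\,\omega(R).$$

Set $\sigma=1/(64\ell)$ and $\kappa=\sigma/(12d)$. The algorithm uses queries only to *measure* known vectors $\phi\neq0$ with $\|\phi\|_\infty=O(d\ell)$. First, two TSQs test whether $|\langle\phi,u\rangle|\ge\|\phi\|_\infty$. If so, one of $\pm\phi/\|\phi\|_\infty$ has correlation at least $1$ with $u$, and Algorithm 1 outputs it immediately. Otherwise, binary search finds $\langle\phi,u\rangle$ within $\kappa$ using $O(\ell)$ TSQs. This cost does not depend on $M$. An early exit is always a success, so we leave it implicit from now on.

The algorithm keeps a stack of *frames*, numbered from $0$. Frame $j$ stores a $j$-flat scaling $a^j$ and a known vector $z^j\in\mathbb R^I$. Let $P_j$ be the orthogonal projection onto $W(a^j)$. The frames up to $j$ define the hidden residual

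$$r^j=(\mathrm{Id}-P_j)\cdots(\mathrm{Id}-P_0)u .$$

Frame $j$ is *accurate* if $\|u-z^j-r^j\|_\ell\le(j+1)\sigma$. Since $r^j\perp W(a^j)$, the vector $z^j$ of an accurate frame can stand in for $u$ on that subspace.

**Lemma 2.4 (Update).** *An accurate frame $0$ can be built with $O(d\ell)$ TSQs.*

*Moreover, given frames $0,\dots,j$ and the output $(a',E)$ of Lemma 2.3 for $a^j$, a polynomial-time procedure makes $O(d\,\omega(E)\ell^4\sqrt\Lambda)$ TSQs and returns one of the following:*

- *a witness, meaning a vector $f\in[-1,1]^I$ supported on $E$ with $\langle f,u\rangle\ge\omega(E)$;*
- *a vector $z'$, which together with $a'$ forms frame $j+1$.*

*If frame $j$ is accurate, the probability of returning an inaccurate frame is at most $2^{1-\ell}$.*

A witness labels all of $E$ well, so either outcome is progress.

Each repair raises the leverage threshold and adds estimation error, so the stack must stay shallow. We ensure this by merging removed sets as in a binary counter. A *piece* is a pair $(R,f)$ with $\omega(R)\ge1/(16d)$ and $f\in[-1,1]^I$ supported on $R$. Its *rank* is $\lfloor\log_2(16d\,\omega(R))\rfloor$. Each frame $j\ge1$ also stores the piece $(R_j,f_j)$ whose removal created it.

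**Algorithm 1: Weak Learning**

1. Build frame $0$ using Lemmas 2.3 and 2.4.
2. *(Peel.)* Let $(a,z)$ be the top frame. Maximize $\langle z,v\rangle$ over $v\in W(a)$ with $\|v\|_1\le1$. If $v=0$, output $0$. Otherwise rescale so that $\|v\|_\infty=1$. Put each $i$ into $R$ independently with probability $|v_i|$, and set $f=\operatorname{sign}(v)\mathbf 1_R$. If $\omega(R)<1/(16d)$, output $0$.
3. *(Merge.)* While the top frame has index $j\ge1$ and $\operatorname{rank}(R_j)\le\operatorname{rank}(R)$, replace $(R,f)$ by $(R\cup R_j,f+f_j)$ and pop that frame.
4. If $R$ and the stored pieces have total mass at least $1/2$, output $f+\sum_jf_j$.
5. *(Rebuild.)* Apply Lemma 2.3 to the top frame and $R$, obtaining $(a',E)$. Then apply Lemma 2.4.
   - If it returns a witness $f'$, set $(R,f)=(E,f')$ and go to Step 3.
   - If it returns $z'$, push $(a',z')$ with the piece $(R,f)$ and go to Step 2.

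An example belongs to $R$ in at most $\ell$ rebuilds, and a rebuild costs about $d\,\omega(R)\sqrt\Lambda$ queries. This gives the nearly linear total.

### 2.2 From the Weak Learner to Error $\eta+\epsilon$

We maintain a fractional labeling $g\in\mathbb R^n$ with $0<|g_i|<1$, and track

$$\Psi(g)=\frac1n\sum_i\big(\beta|g_i|-y_ig_i\big),\qquad B(g)=\frac1n\sum_i\Big(\frac1{|g_i|}-1\Big).$$

The LeakyReLU loss $\Psi$ is hidden, but the learner can compute $B$. We have $1-|g_i|\le1/|g_i|-1$ and

$$\beta-y_i\operatorname{sign}g_i=(\beta|g_i|-y_ig_i)+(1-|g_i|)(\beta-y_i\operatorname{sign}g_i).$$

Averaging over $i$ gives

$$\operatorname{err}(\operatorname{sign}g)\le\eta+\Psi(g)/2+B(g).\tag{1}$$

It therefore suffices to shrink $B$ geometrically while keeping $\Psi$ almost unchanged.

For a multiplier $\mu>0$, we define a product distribution for the next iterate $g'$, called the *proposal at $\mu$*. Put

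$$t_i=|g_i|,\quad s_i=\frac{\min\{t_i,1-t_i\}}{100},\quad \lambda_i=\frac{\mu}{t_i^2},\quad \pi_i=\lambda_is_i,\quad I=\{i:\lambda_i<3\beta/2\}.$$

Let $\Pi=\sum_{i=1}^n\pi_i$ and $\Pi_I=\sum_{i\in I}\pi_i$.

- For $i\notin I$, draw $g_i'\in\{\pm(t_i+s_i)\}$ with mean $g_i$.
- If $\Pi_I<\Pi/2$, leave the coordinates in $I$ unchanged.
- Otherwise, run Algorithm 1 on $I$ with
$$\omega_i=\pi_i/\Pi_I,\qquad u_i(y)=3\big(y-(\beta-\lambda_i)\operatorname{sign}g_i\big)/\lambda_i .$$
Given its output $f$, set $g_i'=g_i+\xi_is_i$ for $i\in I$, where $\xi_i\in\{\pm1\}$ has mean $f_i$.

Write $\bar\Psi_\mu$ and $\bar B_\mu$ for the expectations of $\Psi(g')$ and $B(g')$, with the labels and $f$ fixed. The learner knows $\bar B_\mu$. Let $c_0=1/5000$.

**Lemma 2.5.** *The weak instance above is valid, and it satisfies $|u_i(\pm1)|\le6/\mu$ and $\omega_{\max}\le4/(\sqrt\mu\,nB(g))$. If Algorithm 1 is not called, or returns $f$ with $\langle f,u\rangle\ge1/8$, then*

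$$\bar\Psi_\mu+\mu\bar B_\mu\le\Psi(g)+(1-c_0)\mu B(g).\tag{2}$$

*If $\mu\ge2$, then $\bar B_\mu\le(1-c_0)B(g)$.*

A large multiplier decreases $B$, and a small one protects $\Psi$. Binary search finds two adjacent multipliers whose mixture does both. Set

$$\mu_0=c_0\epsilon^2/1280,\qquad \mu_k=(1+c_0/2)^k\mu_0,\qquad T=\lceil(2/c_0)\ln(320/\epsilon^2)\rceil .$$

End the grid at the first $\mu_k\ge2$. All calls to Algorithm 1 use $M=6/\mu_0$ and a sufficiently large $\ell=\Theta(\log(d\log(1/\epsilon)))$.

**Algorithm 2: Strong Learning (one run)**

1. Set $g_i=\epsilon/8$ for all $i$.
2. While $B(g)>\epsilon/2$, and for at most $T$ rounds:
   - Let $B^*=(1-c_0/2)B(g)$ and compute the proposal at $\mu_0$.
   - If $\bar B_{\mu_0}\le B^*$, draw the next $g$ from this proposal.
   - Otherwise, binary search the grid, storing the computed proposals, for $k$ with $\bar B_{\mu_k}>B^*\ge\bar B_{\mu_{k+1}}$. Choose $\theta\in[0,1]$ with $\theta\bar B_{\mu_k}+(1-\theta)\bar B_{\mu_{k+1}}=B^*$. Draw each coordinate of the next $g$ independently, from the first proposal with probability $\theta$ and from the second otherwise.
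3. Output $\operatorname{sign}g$.

The algorithm of Theorem 1.3 performs $\lceil\log_2(2/\delta)\rceil$ independent runs. It checks each output with one TSQ and returns one with error at most $\eta+\epsilon$, if there is one.

## 3 A Lower Bound for Binary Queries

*Proof of Proposition 1.4.* Let $k=\lfloor d/2\rfloor$ and $N=\lfloor1/(4\epsilon)\rfloor\ge64$. For each *site* $(j,t)\in[k]\times[N]$, put the same number of distinct positive multiples of $te_{2j-1}+e_{2j}$ in the pool. For $\theta\in[N]^k$, take $w_{2j-1}=1$ and $w_{2j}=1/2-\theta_j$. This halfspace labels site $(j,t)$ positively exactly when $t\ge\theta_j$.

A labeling with error at most $\epsilon$ is wrong on half or more of the examples at no more than $2\epsilon kN\le k/2$ sites. Its majority votes therefore determine all but at most $k/2$ coordinates of $\theta$. Hence one labeling is acceptable for at most $2^kN^{k/2}$ targets.

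Take $\theta$ uniformly at random and fix the learner's best coins. With $q$ queries it has at most $2^q$ outputs, so $2^q2^kN^{k/2}\ge N^k/2$. Thus $q\ge\frac k2\log_2(N/4)-1$. ∎

# Supplementary Material

## A Omitted Proofs in Section 2

### A.1 Preprocessing and Standard Tools

**Preprocessing.** Let $L$ be the input length. Append a coordinate $1$ to each example, clear denominators, and rename $d+1$ as $d$. Since the pool is finite, we may shift the target's threshold slightly so that no example lies on its boundary. The system $h^*(x_i)(w\cdot x_i)\ge1$ is then feasible. By Cramer's rule it has a solution $w^*$ of norm at most $2^{\mathrm{poly}(L)}$.

Replace $x_i$ by $x_i+\gamma(1,i,\dots,i^{d-1})$. The determinant of any $d$ of these vectors is a polynomial in $\gamma$ with integer coefficients of size at most $2^{\mathrm{poly}(L)}$. Its leading coefficient is a nonzero Vandermonde determinant. Hence a sufficiently small $\gamma=2^{-\mathrm{poly}(L)}$, chosen from $L$ alone, makes all these determinants nonzero and preserves the signs of $w^*\cdot x_i$. The modified points are used only in the learner's own computations.

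**Leverages.** We have $\sum_i\omega_i\tau_i(a)=d$, and $\tau_i(a)=\sum_kv_k(i)^2$ for any orthonormal basis $v_1,\dots,v_d$ of $W(a)$. Thus, for flat $a$ and $v\in W(a)$,

$$\|v\|_\infty\le\sqrt{8d}\,\|v\|_2,\qquad \|v\|_\infty\le8d\,\|v\|_1,\qquad \|v\|_2^2\le8d\,\|v\|_1^2.\tag{3}$$

The first inequality is Cauchy–Schwarz. The others follow from it and $\|v\|_2^2\le\|v\|_\infty\|v\|_1$.

**Random sign matrices.** Let $G$ be an $m\times k$ matrix of independent uniform signs. The Gaussian width of $A\subseteq\mathbb R^k$ is $\mathrm w(A)=\mathbb E\sup_{x\in A}\xi\cdot x$, where $\xi$ is a standard Gaussian vector. The following facts hold for a universal constant $C_0$.

**Fact A.1** ([17, Corollary 1.5])**.** *For a fixed set $A$ of unit vectors and $t\ge1$, with probability at least $1-e^{-t^2}$, every $x\in A$ satisfies $\big||Gx|-\sqrt m\big|\le C_0(\mathrm w(A)+t)$.*

**Fact A.2.** *For fixed $p,q\in\mathbb R^k$ and $1\le\ell\le m$,*

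$$\Big(\mathbb E\,\big|p^\top(G^\top G/m-\mathrm{Id})q\big|^\ell\Big)^{1/\ell}\le C_0|p||q|\sqrt{\ell/m}.$$

To see Fact A.2, note that the expression is the average over rows $G_t$ of $(G_t\cdot p)(G_t\cdot q)-p\cdot q$. These terms are independent and centered, with subexponential norm $O(|p||q|)$. Integrating Bernstein's tail bound [17, Theorem 4.2] gives the claim.

### A.2 Proof of Lemma 2.3

Decreasing a coordinate of a scaling decreases $\Sigma$ in the semidefinite order. So it cannot decrease the leverage of any other coordinate. Also, multiplying $a_i$ by $\theta\le1$ leaves its own leverage at least $\theta^2$ times the old value.

For a threshold $\alpha\in[6d,8d]$, consider the following loop: while some $\tau_i>\alpha$, multiply $a_i$ by $1-1/(16\ell)$. Once coordinate $i$ has been touched, for the rest of the loop it satisfies

$$\tau_i\ge\big(1-\tfrac1{8\ell}\big)\alpha\ge\alpha-d/\ell\ge5d.\tag{4}$$

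For the first claim, run the loop from the all-ones scaling with $\alpha=\alpha_0$. For the second, set the coordinates in $R$ to zero and run it with $\alpha=\alpha_{j+1}$.

*Termination.* The support always has mass greater than $1/2$, and $\omega_{\max}\le1/(16d)$. So the support contains $d$ examples and $\Sigma$ is invertible.

By (4) and monotonicity, every coordinate with $0<a_i<1$ has leverage at least $5d$ at all times. The mean leverage is $d$, so these coordinates have mass at most $1/5$. The coordinates with $a_i=1$ therefore have mass at least $3/10$, and they include $d$ linearly independent examples.

It follows that $\Sigma\succeq2^{-\mathrm{poly}}\mathrm{Id}$, where the polynomial is in the encoding length of the points and $\omega$. A coordinate can thus be touched only while $a_i\ge2^{-\mathrm{poly}}$. The loop ends after polynomially many steps, and its result has the required flatness and support.

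*Size of the repair.* Let $D$ be the set touched in the second case. For $i\in D$, (4) gives $\tau_i(a')\ge\alpha_j+d/\ell\ge\tau_i(a)+d/\ell$. For $i\notin R\cup D$, we have $\tau_i(a')\ge\tau_i(a)$. Therefore

$$d=\sum_{i\notin R}\omega_i\tau_i(a')\ge d-8d\,\omega(R)+\frac d\ell\,\omega(D),$$

so $\omega(D)\le8\ell\,\omega(R)$.

Start with $E=R\cup D$. If its mass is below $2\omega(R)$, add elements of $\operatorname{supp}a$ until it first reaches that value. This is possible because $\omega(\operatorname{supp}a\setminus R)>1/2>\omega(R)$. The overshoot is at most $\omega_{\max}\le\omega(R)$. In both cases $\omega(E)\le9\ell\,\omega(R)$. ∎

### A.3 Proof of Lemma 2.4

Let $\rho=\omega(E)\ge1/(16d)$. For a large universal constant $C_1$, put

$$s=\sqrt\rho\,\Lambda^{1/4},\qquad m=\lceil C_1\ell^3d\rho\sqrt\Lambda\rceil\ge\ell .$$

We first show how to estimate a label statistic supported on $E$.

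**Lemma A.3.** *Let $b_i\in\mathbb R^k$, $k\le d$, be known vectors that vanish for $i\notin E$ and satisfy $|b_i|\le4\sqrt d$. Define $\Gamma\zeta=\sum_i\omega_i\zeta_ib_i$. With $m$ measurements and polynomial time, we can return either a witness or a vector $\hat q$. The probability of returning $\hat q$ with $|\hat q-\Gamma u|\ge s$ is at most $2^{-\ell}$.*

*Proof.* Write $q=\Gamma u$. Draw an $m\times k$ sign matrix $G$ and measure the entries of $Gq$. Entry $t$ is $\langle\phi,u\rangle$ for $\phi_i=G_t\cdot b_i$, and $\|\phi\|_\infty\le4d$.

Let $Z$ be the polytope of vectors $\zeta\in[-M,M]^I$, supported on $E$, such that every entry of $G\Gamma\zeta$ is within $\kappa$ of its measured value. It contains $u\mathbf 1_E$. By linear programming duality,

$$\min_{\zeta\in Z}\|\zeta\|_1=\max_{f\in[-1,1]^E}\ \min_{\zeta\in Z}\langle f,\zeta\rangle,$$

and optimizers of both sides can be computed. If the value is at least $\rho$, the optimal $f$ is a witness. Otherwise, return $\hat q=\Gamma\zeta$ for the optimal $\zeta$. In that case $|G(q-\hat q)|\le2\kappa\sqrt m$, and $\hat q$ lies in

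$$K=\{\Gamma\zeta:\|\zeta\|_1\le\rho,\ \|\zeta\|_\infty\le M\}.$$

This set is compact and symmetric, and it does not depend on $G$.

*The width of $K$.* Every point of $K$ has norm at most $4\rho\sqrt d$, so $\mathrm w(K)\le4\rho d$. For a second bound, let $t=4\sqrt{2d\ln M}$. For every $\xi\in\mathbb R^k$,

$$\sup_{x\in K}\xi\cdot x\le\rho t+M\sum_i\omega_i\big(|\xi\cdot b_i|-t\big)_+ .$$

A standard normal variable $X$ satisfies $\mathbb E(|X|-v)_+\le e^{-v^2/2}$ for $v\ge0$. So for Gaussian $\xi$, each positive part has expectation at most $4\sqrt d/M$, and it vanishes for $i\notin E$. Hence $\mathrm w(K)\le4\rho\sqrt d(\sqrt{2\ln M}+1)$. Together, the two bounds give $\mathrm w(K)\le10\rho\sqrt{d\Lambda}$.

*Recovery.* The vector $q$ need not lie in $K$. Let $x_0$ be a point of $K$ nearest to $q$, and set

$$A=\Big\{\frac{q-x}{|q-x|}:x\in K,\ |q-x|\ge s\Big\}.$$

If $A$ is empty, there is nothing to prove. Otherwise, for each $x$ in this definition,

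$$\frac{\xi\cdot(q-x)}{|q-x|}\le\frac{|\xi\cdot(q-x_0)|}{|q-x_0|}+\frac{|\xi\cdot(x_0-x)|}{s},$$

where the first term is omitted if $q=x_0$. Thus

$$\mathrm w(A)\le1+2\mathrm w(K)/s\le1+20\sqrt{d\rho}\,\Lambda^{1/4}.$$

Apply Fact A.1 with $t=\sqrt\ell$. By the choice of $m$, with probability at least $1-2^{-\ell}$ we have $|Gx|\ge\sqrt m/2$ for all $x\in A$. On this event, $|q-\hat q|\ge s$ would imply $s\le4\kappa$. This is false, since $s\ge1/(4\sqrt d)$. ∎

We now prove Lemma 2.4. By (3), changing each coefficient in an orthonormal basis of $W(a)$ by at most $\kappa$, for flat $a$, changes the resulting vector in sup norm by at most

$$\sqrt{8d}\cdot\sqrt d\,\kappa\le\sigma/4.\tag{5}$$

For frame $0$, measure the $d$ coefficients of $P_0u$ in such a basis, and let $z^0$ be the resulting vector. Since $u-r^0=P_0u$, (5) shows that the frame is accurate.

For the update, write $a,z,r$ for $a^j,z^j,r^j$, and let $e=u-z-r$. In the error analysis we assume that frame $j$ is accurate, so $\|e\|_\ell\le1/32$.

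We can measure $\langle r,v'\rangle$ for any $v'\in W(a')$ with $\|v'\|_2\le\sqrt d$. Indeed, it equals $\langle\phi,u\rangle$ for the known vector $\phi=(\mathrm{Id}-P_0)\cdots(\mathrm{Id}-P_j)v'$. No factor increases the $2$-norm, so by (3) each factor increases the sup norm by at most $\sqrt{8d}\,\|v'\|_2$. Hence $\|\phi\|_\infty=O(d\ell)$.

**Step 1: few directions change much.** Simultaneously diagonalize $\Sigma(a)$ and $\Sigma(a')$. This gives $w_1,\dots,w_d$ such that the vectors $v_k'=(a_i'\,w_k\cdot x_i)_i$ are orthonormal and the vectors $v_k=(a_i\,w_k\cdot x_i)_i$ are orthogonal. Let $\nu_k=\|v_k\|_2^2$. Then

$$\sum_kv_k(i)^2/\nu_k=\tau_i(a)\le8d.\tag{6}$$

Let $J=\{k:\nu_k\le2\}$. Since $v_k=v_k'$ outside $E$, every $k\notin J$ satisfies $\|v_k\mathbf 1_E\|_2^2\ge\nu_k-1>\nu_k/2$. Summing (6) over $E$ with weights $\omega_i$ shows that there are at most $16d\rho$ such indices. For each of them, measure $\langle r,v_k'\rangle$ directly and call the result $\tilde c_k$. If $J$ is empty, skip Steps 2 and 3.

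**Step 2: a coarse estimate of the other coefficients.** Let $c=(\langle r,v_k'\rangle)_{k\in J}$ and $b_i=(v_k'(i)-v_k(i))_{k\in J}$. The vectors $b_i$ vanish outside $E$. Since $0\le a'\le a$, each $b_i$ is $(v_k(i))_{k\in J}$ times a scalar in $[-1,0]$. So (6) gives $|b_i|^2\le16d$.

Because $r\perp W(a)$, we have $\langle r,v_k\rangle=0$ for all $k$. Therefore

$$c=\Gamma r=\Gamma u-\Gamma z-\Gamma e .$$

Apply Lemma A.3. If it returns a witness, return that witness. Otherwise set $\hat c=\hat q-\Gamma z$.

For every unit vector $p\in\mathbb R^J$,

$$|p\cdot\Gamma e|\le\|e\mathbf 1_E\|_2\,\Big\|\sum_{k\in J}p_kv_k\Big\|_2\le\sqrt2\,\|e\mathbf 1_E\|_2 .$$

By Hölder's inequality, $\|e\mathbf 1_E\|_2\le\rho^{1/2-1/\ell}\|e\|_\ell\le\sqrt\rho/16$, because $\rho^{-1/\ell}\le(16d)^{1/\ell}\le2$. Thus $|\Gamma e|\le s$. Outside the failure event of Lemma A.3, we obtain $|c-\hat c|\le2s$.

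**Step 3: a random correction.** Draw a fresh $m\times|J|$ sign matrix $H$. Entry $t$ of $Hc$ is $\langle r,\sum_{k\in J}H_{tk}v_k'\rangle$. Measuring these entries gives $Hc+\Delta$, with every $|\Delta_t|\le\kappa$. Define

$$\tilde c_J=\hat c+\frac1mH^\top\big((Hc+\Delta)-H\hat c\big).$$

Then

$$\tilde c_J-c=\Big(\frac{H^\top H}m-\mathrm{Id}\Big)(c-\hat c)+\frac{H^\top\Delta}m .$$

Every coordinate of the last term is at most $\kappa$ in absolute value. The first term contributes the error

$$F_i=p_i^\top\big(H^\top H/m-\mathrm{Id}\big)(c-\hat c),\qquad p_i=(v_k'(i))_{k\in J},$$

at example $i$. Here $|p_i|\le\sqrt{8d}$. Apply Fact A.2 for each $i$, average over $\omega$, and use Markov's inequality on $\|F\|_\ell^\ell$. With probability at least $1-2^{-\ell}$,

$$\|F\|_\ell\le2C_0\sqrt{8d}\cdot2s\sqrt{\ell/m}\le\frac{12C_0}{\sqrt{C_1}\,\ell}\le\frac\sigma2 .$$

**Step 4: the new frame.** Return $z'=z+\sum_{k=1}^d\tilde c_kv_k'$. Let $P'$ be the projection onto $W(a')$. By (5) and the bound on $F$, we have $\|P'r-(z'-z)\|_\ell\le\sigma$. The new residual is $r'=r-P'r$, so

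$$\|u-z'-r'\|_\ell=\|e+P'r-(z'-z)\|_\ell\le(j+2)\sigma .$$

The total failure probability is at most $2^{1-\ell}$. Whether or not frame $j$ is accurate, we make at most $2m+16d\rho$ measurements, each costing $O(\ell)$ TSQs. ∎

### A.4 Proof of Theorem 2.2

**Structure of the stack.** By induction over the steps, the following hold for all outcomes of the coins:

- the current piece and the stored pieces are disjoint;
- the support of $a^j$ is $I\setminus(R_1\cup\dots\cup R_j)$;
- ranks strictly decrease from the bottom of the stack to the top;
- an example that has entered a piece remains in some piece.

At Step 5 the pieces have total mass below $1/2$. Their ranks are distinct and take at most $\lceil\log_2(8d)\rceil\le\ell$ values. Counting the current piece, the top frame therefore has index $j<\ell$, and Lemma 2.3 applies.

Every peel that does not end the algorithm adds new mass at least $1/(16d)$ to the pieces. So there are at most $8d$ peels.

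**Query complexity.** Consider two successive rebuilds in which a given example belongs to $R$. We claim that the rank of $R$ is larger in the second. If the first rebuild returns a witness, this follows from $\omega(E)\ge2\omega(R)$. Otherwise the piece is pushed. It becomes current again only by merging with a disjoint piece of at least the same rank, which also raises its rank.

Each example therefore belongs to $R$ in at most $\ell$ rebuilds, and

$$\sum_{\text{rebuilds}}\omega(R)\le\ell,\qquad\sum_{\text{rebuilds}}\omega(E)\le9\ell^2 .$$

In particular, there are at most $16d\ell$ rebuilds. By Lemma 2.4, the algorithm makes $O(d\ell^6\sqrt\Lambda)$ TSQs and runs in polynomial time.

**Correctness.** Except with probability $32d\ell2^{-\ell}$, every frame is accurate. Let $(a,z)$ be an accurate frame with residual $r$, and put $e=u-z-r$. Then $\|e\|_\ell\le(\ell+1)\sigma\le1/32$. For $v\in W(a)$, Hölder's inequality and (3) give

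$$|\langle u-z,v\rangle|=|\langle e,v\rangle|\le\|e\|_\ell\,\|v\|_1^{1-1/\ell}\|v\|_\infty^{1/\ell}\le\frac{(8d)^{1/\ell}}{32}\|v\|_1\le\frac{\|v\|_1}{16}.\tag{7}$$

Suppose $a$ is not misleading. By (7), the optimum in Step 2 is at least $3/4-1/16$. By (7) again, the optimizer satisfies $\langle u,v\rangle\ge\frac58\|v\|_1$. After rescaling to $\|v\|_\infty=1$, (3) gives $\|v\|_1\ge1/(8d)$.

Over the random choice of $R$, the means of $\omega(R)$ and $\langle f,u\rangle$ are $\|v\|_1$ and $\langle v,u\rangle$. Each is a sum of independent terms whose squared ranges total at most $M^2\omega_{\max}$. By Hoeffding's inequality and the assumption on $\omega_{\max}$, both are within $1/(32d)\le\|v\|_1/4$ of their means, except with probability $2^{-\ell}$. In that case

$$\omega(R)\ge\tfrac34\|v\|_1\ge\tfrac1{16d},\qquad\langle f,u\rangle\ge\tfrac38\|v\|_1\ge\tfrac14\omega(R).$$

The inequality $\langle f,u\rangle\ge\omega(R)/4$ also holds for witnesses, and merging preserves it. The output of Step 4 combines disjoint pieces of total mass at least $1/2$. It therefore lies in $[-1,1]^I$ and has correlation at least $1/8$ with $u$. The exceptional events have total probability at most $(32d\ell+8d)2^{-\ell}\le40d\ell2^{-\ell}$. ∎

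### A.5 Proof of Lemma 2.5

Since $\min\{t,1-t\}\ge t(1-t)$, we have

$$\Pi\ge\mu nB(g)/100.\tag{8}$$

**The instance.** For $i\in I$ we have $\mu\le\lambda_i<3\beta/2$. Hence $|\beta-\lambda_i|\le\beta\le1$ and $|u_i(\pm1)|\le6/\mu$. Validity follows from

$$h^*(x_i)\,\mathbb E\,u_i(y_i)\ge\frac{3(\beta-|\beta-\lambda_i|)}{\lambda_i}=3\min\Big\{1,\frac{2\beta}{\lambda_i}-1\Big\}\ge1 .$$

Also $t_i>\sqrt\mu/2$ for $i\in I$, so $\pi_i\le\mu/(100t_i)\le\sqrt\mu/50$. Together with (8) and $\Pi_I\ge\Pi/2$, this gives the bound on $\omega_{\max}$.

**The decrease.** Coordinate $i$ contributes $\beta|g_i|-y_ig_i+\mu(1/|g_i|-1)$ to $n(\Psi+\mu B)$. For $i\notin I$, the mean of $g_i$ is preserved and $\beta\le2\lambda_i/3$. So the expected change of this contribution is

$$\beta s_i-\frac{\mu s_i}{t_i(t_i+s_i)}\le\Big(\frac23-\frac{100}{101}\Big)\pi_i\le-\frac{\pi_i}4 .$$

If $\Pi_I<\Pi/2$, these changes already sum to at most $-\Pi/8$.

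Otherwise, for $i\in I$, use the identity

$$\frac1{t+x}=\frac1t-\frac x{t^2}+\frac{x^2}{t^2(t+x)}$$

with $t=t_i$ and $x=\xi_is_i\operatorname{sign}g_i$. The change of the contribution is at most

$$-\xi_is_i\big(y_i-(\beta-\lambda_i)\operatorname{sign}g_i\big)+\frac{\pi_i}{99}=\pi_i\Big(-\frac{\xi_iu_i(y_i)}3+\frac1{99}\Big).$$

Since $\langle f,u\rangle\ge1/8$, the expected sum over $I$ is at most $(-1/24+1/99)\Pi_I\le-\Pi_I/50$.

In both cases the total expected change is at most $-\Pi/50$, and (8) yields (2).

Finally, if $\mu\ge2$, then $I$ is empty. Thus

$$\bar B_\mu\le B(g)-\frac{100}{101}\cdot\frac{\Pi}{\mu n}\le(1-c_0)B(g).\qquad∎$$

### A.6 Proof of Theorem 1.3

**Cost of a run.** The grid has $O(\log(1/\epsilon))$ points. By Lemma 2.5, its last point always satisfies $\bar B_\mu\le B^*$. The binary search keeps a lower endpoint with $\bar B_\mu>B^*$ and an upper endpoint with $\bar B_\mu\le B^*$, so it needs no monotonicity. A run therefore calls Algorithm 1 at most $N=O(\log(1/\epsilon)\log\log(1/\epsilon))$ times.

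Choose $\ell=O(\log(d\log(1/\epsilon)))$ so that $\ell\ge\log_2(16d)$ and $40Nd\ell2^{-\ell}\le1/20$. Every call has $M=O(\epsilon^{-2})$. Since $B(g)>\epsilon/2$ and $\mu\ge\mu_0$, it also has $\omega_{\max}=O(1/(\epsilon^2n))$. Thus

$$M^2\omega_{\max}=O\big(1/(\epsilon^6n)\big).\tag{9}$$

Let $Q$ be a sufficiently large constant multiple of $Nd\ell^6\sqrt\Lambda$. It has the order stated in the theorem. Since $Q\ge d\ell$, the assumption on $n$ and (9) imply the hypothesis of Theorem 2.2. Hence a run makes at most $Q$ queries and at most $8dN\le Q$ peels, for all labels and all coins.

**One round.** Fix the labels, and write $B=B(g)$ and $\Psi=\Psi(g)$. Conditional on the proposals, we always have $\mathbb E B(g')\le(1-c_0/2)B$. We claim that if the proposals satisfy (2), then

$$\mathbb E\,\Psi(g')\le\Psi+\mu_0B.\tag{10}$$

If the proposal at $\mu_0$ is used alone, this follows from (2) and $\bar B_{\mu_0}\ge0$. If two proposals are mixed, (2) gives

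$$\begin{aligned}
\mathbb E\,\Psi(g')-\Psi&\le\theta\mu_k\big((1-c_0)B-\bar B_{\mu_k}\big)+(1-\theta)\mu_{k+1}\big((1-c_0)B-\bar B_{\mu_{k+1}}\big)\\
&\le\mu_k\big((1-c_0)B-B^*\big)+(\mu_{k+1}-\mu_k)B=0 .
\end{aligned}$$

**One run.** Keep the labels fixed. Let $B_t$ be the value of $B$ after $t$ rounds if all values up to then exceed $\epsilon/2$, and let $B_t=0$ otherwise. Then $\mathbb EB_t\le(1-c_0/2)^t\,8/\epsilon$. Each of the following events has probability at most $1/20$.

1. The run ends with $B(g)>\epsilon/2$. By Markov's inequality, this has probability at most $(16/\epsilon^2)e^{-c_0T/2}$.
2. The sum $\sum_tB_t$ exceeds $320/(c_0\epsilon)$. Its expectation is at most $16/(c_0\epsilon)$.
3. In some round, $\Psi(g')$ exceeds its conditional mean by more than $\epsilon/(2T)$. Given the proposals, $\Psi(g')$ is an average of $n$ independent terms in $[-1,2]$. Hoeffding's inequality bounds the probability by $T\exp(-n\epsilon^2/(18T^2))$.
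4. Some call to Algorithm 1 falls in the exceptional event of Theorem 2.2.

Suppose none of these occurs and no peel uses a misleading scaling. Then all proposals satisfy (2). Initially $\Psi\le\epsilon/4$, so by (10) the final value satisfies

$$\Psi\le\frac\epsilon4+\mu_0\cdot\frac{320}{c_0\epsilon}+\frac\epsilon2=\epsilon .$$

By (1), the output has error at most $\eta+\epsilon$.

We have shown that, for every label vector, with probability at least $4/5$ a run either succeeds or peels at a misleading scaling.

**Persistent noise.** Fix a valid instance satisfying (9) and a flat scaling $a$, independently of the noise. Let $v=(a_i\,w^*\cdot x_i)_i$, which is nonzero. Validity gives $\mathbb E\langle u,v\rangle\ge\|v\|_1$. The terms of $\langle u,v\rangle$ are independent. By (3), their squared ranges total at most

$$4M^2\omega_{\max}\|v\|_2^2\le32dM^2\omega_{\max}\|v\|_1^2 .$$

By Hoeffding's inequality, $a$ is misleading with probability at most

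$$\exp\big(-1/(256dM^2\omega_{\max})\big)=\exp\big(-\Omega(\epsilon^6n/d)\big).$$

The algorithm chooses its instances and scalings adaptively, but it sees the labels only through binary answers. Fix the coins of a run. As the labels range over $\{\pm1\}^n$, there are at most $2^Q$ transcripts. Each determines at most $Q$ pairs of an instance and a scaling used in a peel. The collection of all these pairs does not depend on the realized noise. By a union bound, a run peels at a misleading scaling with probability at most $Q2^Q\exp(-\Omega(\epsilon^6n/d))$.

**Repetition.** Let $k=\lceil\log_2(2/\delta)\rceil$. Given the labels, the $k$ runs are independent. The probability that all of them fail is therefore at most

$$5^{-k}+kQ2^Q\exp\big(-\Omega(\epsilon^6n/d)\big)\le\delta,$$

by the assumption on $n$. Including the final checks, the algorithm makes at most $k(Q+1)$ TSQs.

**Running time.** The algorithm performs polynomially many matrix operations and solves polynomially many linear programs. The vectors $g$, $\omega$ and $a$ are rational and have polynomial bit length. Irrational numbers arise only from the bases in Appendix A.3. These bases come from positive definite rational matrices of polynomial bit length, so they can be approximated to any polynomial number of bits in polynomial time.

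The estimates in Appendix A.3 have inverse-polynomial slack. In particular, one can measure within $\kappa/2$ and keep the tolerance $\kappa$ in the definition of $Z$. Rounding the bases, the vectors $z^j$ and the sampling probabilities to polynomially many bits therefore preserves the guarantees. ∎
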